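\documentclass[reqno]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage{hyperref}
\usepackage{cleveref}

\def\1{\mathds 1}
\def\R{\mathbb R}
\def\bbE{\mathbb E}
\def\Pr{\textup{Pr}}
\def\GammaD{\textup{Gamma}}
\def\Dir{\textup{Dir}}
\def\DP{\textup{DP}}
\def\Poi{\textup{Poi}}
\def\rem{\textup{rem}}

\numberwithin{equation}{section}
\declaretheorem[numberlike=equation]{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{proposition}
\declaretheorem[numberlike=theorem]{corollary}

\title{Dirichlet posteriors are sparse, whatever the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Carath\'eodory theorem is proved for posterior draws: conditioning a Dirichlet
distribution or process on $d$ linear measurements, through an arbitrary likelihood, raises
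its sparsity bound by only about $d$. In particular, a Dirichlet process mixture with
concentration $\theta$, fit to any $m$ observations whose likelihood functions span $r$
dimensions, has at most $r+\theta\ln(1+m/\theta)$ clusters in posterior expectation.
\end{abstract}

\section{Bounds}

Given a prior on $\R^n$, a \emph{rank $d$ posterior} is a law whose density with respect to
the prior is proportional to $x\mapsto L(Ax)$. Here $A\in\R^{d\times n}$ is any matrix, and
$L:\R^d\to[0,\infty)$ is any measurable function for which the normalizing constant is
positive and finite. Examples are a generalized linear model with $d$ observations, and a
topic model with known topics applied to a document with $d$ distinct words. The symmetric
Dirichlet law with parameter $\alpha$ is written $\Dir(\alpha)$.

\begin{theorem}
    \label{fact:simple}
    Let $n\geq2$ and $c_0\geq1$, and draw $(X_1,\ldots,X_n)$ from any rank $d$ posterior of
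    $\Dir(1/n)$. Then
    \[
        \Pr\Big[\,|\{i : X_i \geq n^{-c_0}\}| \leq d+6c_0\ln(n)\Big]\geq 1-n^{-c_0}.
    \]
\end{theorem}

The case $d=0$ is the theorem of \citet{telgarsky} on the prior. A sparse prior is chosen in
the hope of a sparse posterior, but it does not by itself provide one. For example, give the
vector $(1/n,\ldots,1/n)$ a tiny prior probability, use $\Dir(1/n)$ otherwise, and observe
that $X_1=1/n$. Linearity is also needed, since the single measurement $\sum_iX_i^2$ can
force a Dirichlet draw to be nearly uniform.

The usual route to posterior sparsity compares the prior probability of dense vectors with a
lower bound on the normalizing constant, and obtains that lower bound from assumptions on the
source of the data \citep{rousseau_mengersen,yang_dunson,ascolani}. In \Cref{fact:simple} the
normalizing constant plays no role, and the data may be adversarial.

The general statement covers all parameters, in finite or infinite dimension. Let
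$\DP(\theta H)$ be the Dirichlet process with concentration $\theta>0$ and base probability
measure $H$ on a Polish space $U$; a finite $U$ gives the Dirichlet distributions whose
parameters sum to $\theta$. A rank $d$ posterior now has density proportional to
$P\mapsto L(\int a\,dP)$, where $a:U\to\R^d$ is $H$-integrable. Let $D_t$ be the number of
distinct values among $\Poi(t)$ independent draws from $P$, and let $\rem_k(P)$ be the mass
of $P$ outside its $k$ heaviest atoms.

\begin{theorem}
    \label{fact:general}
    Draw $P$ from any rank $d$ posterior of $\DP(\theta H)$.
    \begin{enumerate}
        \item[(a)] For $t\geq2$, $D_t$ is stochastically dominated by
            $d+2+\Poi(\theta\ln(t))$.
        \item[(b)] For $t>0$, $\bbE(D_t-d-1)_+\leq\theta\ln(2+t/\theta)$.
        \item[(c)] For integers $k\geq1$ and $\epsilon\in(0,1]$, with $t=(k+1)/\epsilon$,
            \[
                \Pr[\rem_k(P)\geq\epsilon]
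                \leq 2\,\Pr[D_t>k]
                \leq 2\,\Pr\big[\Poi(\theta\ln(t))\geq k-d-1\big].
            \]
    \end{enumerate}
\end{theorem}

As $L$ is arbitrary, these bounds also hold conditionally on almost every exact value of the
measurements. Carath\'eodory's theorem says that \emph{some} probability measure with $d+1$
atoms has that value. \Cref{fact:general} says that a \emph{typical} conditioned Dirichlet
draw adds to those $d+1$ only the logarithmic term already present in the prior. For fixed
$\theta$ and $(d+1)/\epsilon\to\infty$, part (c) places all but $\epsilon$ of the mass on
$d+(1+o(1))\theta\ln((d+1)/\epsilon)$ atoms, with probability tending to one. For
$\Dir(1/n^2)$ and fixed $c_0$, parts (b) and (c) place all but $n^{-c_0}$ of the mass on
$d+1$ coordinates, with probability $1-O(\ln(n)/n)$.

For large $t$, part (b) identifies the worst case to within one atom.

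\begin{proposition}
    \label{fact:tight}
    Fix $d$ and $\theta$, and let $H$ be uniform on $[0,1]$. As $t\to\infty$,
    \[
        d+\theta\ln(t/\theta)-o(1)\leq\sup\bbE(D_t)\leq d+1+\theta\ln(t/\theta)+o(1),
    \]
    the supremum being over rank $d$ posteriors. Furthermore, \Cref{fact:general}(b) fails
    for some $\theta$ and $t$ if $d+1$ is replaced by $d$.
\end{proposition}

Next consider a Dirichlet process mixture with $m$ observations, and let $f_j(u)\geq0$ be the
likelihood of observation $j$ under the component with parameter $u$. The posterior
probability that the clusters form the partition $\pi$ of $[m]$ is proportional to
\begin{align}
    \prod_{B\in\pi}\theta\,(|B|-1)!\int\prod_{j\in B}f_j\,dH
    \label{eq:partition}
\end{align}
\citep{lo}; the sum of these weights is assumed positive and finite. Let $K:=|\pi|$.

\begin{theorem}
    \label{fact:mixture}
    Let $f_1,\ldots,f_m$ span a space of dimension $r$, and set
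    $\lambda:=\theta\ln(1+m/\theta)$. Under the posterior,
    \[
        \bbE(K)\leq r+\lambda
        \qquad\textup{and}\qquad
        \bbE(z^K)\leq z^re^{(z-1)\lambda}\quad\textup{for all }z\geq1.
    \]
\end{theorem}

Thus $K-r$ obeys the upper Chernoff bounds of $\Poi(\lambda)$. The prior mean of $K$ is
\begin{align}
    \sum_{i=0}^{m-1}\frac{\theta}{\theta+i}\geq\theta\ln(1+m/\theta),
    \label{eq:priormean}
\end{align}
so no kernel, base measure, or data set can raise the expected number of clusters by more
than the rank. For fixed $r$ and $\theta$ and large $m$, the first bound is attained up to
$1+o(1)$. Indeed, take $r$ disjoint sets of positive measure, let $f_1,\ldots,f_{r-1}$ be
the indicators of the first $r-1$, and let every other $f_j$ be the indicator of the last;
then $\bbE(K)\geq r-1+\theta\ln(1+(m-r+1)/\theta)$.

The rank is at most the number of distinct observations, which is the bound of
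\citet{lindsay} on the support of the nonparametric maximum likelihood estimator;
\Cref{fact:mixture} is its Bayesian counterpart. For univariate Gaussian mixtures and data in
$[-R,R]$, \citet{polyanskiy_wu} improved Lindsay's bound to $O(R^2)$. This also has a
counterpart, because the Gaussian kernel is close to one of low rank.

\begin{corollary}
    \label{fact:gaussian}
    Let $m\geq2$, let $x_1,\ldots,x_m\in\R^p$ be any points of norm at most $R$, and let
    $f_j(u)=e^{-\|x_j-u\|^2/2}$.
    \begin{enumerate}
        \item[(a)] If $\theta\geq1/m$ and $H(\{\|u\|\leq R\})\geq1/2$, then, for an absolute
            constant $C$,
            \[
                \bbE(K)\leq\theta\ln(1+m/\theta)+\big(C(R^2+\ln(m))\big)^p.
            \]
        \item[(b)] Let $p=1$, and fix $\theta,\eta>0$ and a compactly supported $H$. If
            $m\to\infty$ and $R=o(\ln(m))$, then $\Pr[K\leq(\theta+\eta)\ln(m)]\to1$,
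            uniformly over the data.
    \end{enumerate}
\end{corollary}

The constant $\theta$ in (b) is optimal, since data drawn from the model itself have
$R=O(\sqrt{\ln(m)})$ and $K/\ln(m)\to\theta$ in probability. No optimality is claimed for the
power $p$ in (a).

\citet{miller_harrison} showed that $K$ is inconsistent for the number of components of a
finite mixture, and \citet{yang_xia_ho_jordan} asked whether it grows at the same rate as
under the prior. The closest earlier result is \citet[Theorem 4]{ascolani}, which gives upper
and lower bounds of order $\ln(m)$ when the data come from a finite mixture of the fitted
location kernel and $\theta$ exceeds a threshold. \citet{ohn_lin} bound $K$ for data from
finite Gaussian mixtures and a suitably tuned $\theta$. The upper bounds above require no
data-generating model.

Lastly, the leading term $d$ persists for priors with polynomial tails, though with a weaker
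remainder than for the Dirichlet.

\begin{theorem}
    \label{fact:heavy}
    Let $h$ be an even probability density on $\R$, nonincreasing on $(0,\infty)$, with
    $h(zy)\geq z^{-\kappa}h(y)$ for all $y>0$ and $z\geq1$. Given $\epsilon>0$, set
    $q:=\int_{|y|\geq\epsilon}h$ and $C_\kappa:=2\kappa e^{2\kappa+1}$. If
    $(X_1,\ldots,X_n)$ is drawn from any rank $d$ posterior of $h^{\otimes n}$, then for
    every integer $j\geq1$,
    \[
        \Pr\big[\,|\{i:|X_i|\geq\epsilon\}|\geq d+j\big]
        \leq 2e^{2\kappa d}\left(\frac{C_\kappa nq}{j}\right)^j.
    \]
\end{theorem}

Here $nq$ is the prior expected count. If $\kappa$ is fixed, $d\to\infty$, and $nq=o(d)$, the
posterior count is at most $(1+o(1))d$ with probability tending to one. The horseshoe prior
with global scale $s$ \citep{horseshoe} has
$h(y)\propto\int_0^\infty e^{-x}(x+y^2/(2s^2))^{-1}dx$, so it qualifies with $\kappa=2$ for
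every $s$. For any design and any responses, its draws therefore nearly match the
$\textup{rank}(A)$ bound on the support of a sparsest lasso solution \citep{tibshirani}.

\section{Proofs}

All the Dirichlet upper bounds come from one inequality for the gamma process. Let $\Xi$ be a
Poisson process on $U\times(0,\infty)$ with intensity $\theta H(du)\,y^{-1}e^{-y}dy$, and set
\[
    G:=\sum_{(u,y)\in\Xi}y\,\delta_u,
    \qquad
    T:=G(U).
\]
Given $t>0$, \emph{mark} each point $(u,y)$ independently with probability $1-e^{-ty}$, and
let $N$ count the marked points. Write $\bbE[F;\mathcal E]:=\bbE(F\1_{\mathcal E})$, and
define $\gamma(x):=\ln(x)-1+2/x$, which is at least $\ln(2)$ for all $x>0$.

\begin{lemma}
    \label{fact:master}
    Let $v:U\to\R^r$ be $H$-integrable, set $W:=\int v\,dG$, and let
    $L:\R^r\to[0,\infty)$ be measurable. For all $t,\tau>0$ and integers $k>r$,
    \[
        (k-r)\,\bbE[L(W);N=k]
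        \leq\tau\,\bbE[TL(W);N=k]+\theta\gamma(t/\tau)\,\bbE[L(W);N=k-1].
    \]
\end{lemma}

The passage from $\Xi$ to Dirichlet processes and their mixtures uses two standard facts.

\begin{lemma}(\citealp{ferguson}; \citealp[Chapter 9]{kingman};
    \citealp[Theorem 4.4]{last_penrose}.)
    \label{fact:standard}
    \begin{enumerate}
        \item[(a)] $G/T\sim\DP(\theta H)$ and $T\sim\GammaD(\theta)$, and $T$ is independent
            of the normalized configuration $\{(u,y/T):(u,y)\in\Xi\}$.
        \item[(b)] (Mecke's formula.) If $\mu$ is the intensity of $\Xi$ and $F\geq0$ is
            measurable, then
            \[
                \bbE\sum_{\textup{distinct }\xi_1,\ldots,\xi_k\in\Xi}
                F(\xi_1,\ldots,\xi_k,\Xi)
                =\int\bbE F\big(\xi_1,\ldots,\xi_k,\Xi\cup\{\xi_1,\ldots,\xi_k\}\big)\,d\mu^k.
            \]
    \end{enumerate}
\end{lemma}

The factor $k-r$ in \Cref{fact:master} has a geometric source. The masses of $k$ marked
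points will range over a polyhedron, on which deleting a point means moving to a coordinate
facet. The next lemma splits $k$ units among the facets, each receiving at most one, and the
measurements contribute at most $r$ facets. Its method, the divergence theorem at the
centroid combined with log-concavity, is the one used for cone volumes by
\citet{henk_linke}; the underlying identity is a relative of the B-spline recurrence of
\citet{micchelli}.

\begin{lemma}
    \label{fact:facets}
    Let $\Pi:=\{y\in\R^k:y\geq0,\ Vy\leq b\}$, where $V\in\R^{r\times k}$ and $b\in\R^r$.
    Let $\phi:\R^k\to(0,\infty)$ have affine logarithm, with $\phi(y)\leq e^{-\sum_iy_i}$ on
    $\Pi$. Suppose $I:=\int_\Pi\phi>0$, and define
    \[
        \bar y:=\frac1I\int_\Pi y\,\phi(y)\,dy,
        \qquad
        I_i:=\int_{\Pi\cap\{y_i=0\}}\phi,
    \]
    the last integral being $(k-1)$-dimensional (counting measure if $k=1$). Then
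    \[
        \bar y_iI_i\leq I\quad\textup{for every }i,
        \qquad\textup{and}\qquad
        \sum_{i=1}^k\bar y_iI_i\geq(k-r)I.
    \]
\end{lemma}
\begin{proof}
    Take any hyperplane $F$ that has $\Pi$ on one side, let $s_F(y)$ be the distance from $y$
    to $F$, and set $g(x):=\int_{\Pi\cap\{s_F=x\}}\phi$ for $x\geq0$. Marginals of
    log-concave functions are log-concave \citep{prekopa}, so $g$ is log-concave, and hence
    $g(0)g(x+x')\leq g(x)g(x')$ for $x,x'\geq0$. Integrating over $x$ and $x'$ gives
    $g(0)\int_0^\infty xg(x)\,dx\leq I^2$. The integral equals $Is_F(\bar y)$, because $s_F$
    is affine on $\Pi$. Therefore
    \begin{align}
        s_F(\bar y)\int_{\Pi\cap F}\phi\leq I.
        \label{eq:onefacet}
    \end{align}
    The first claim is the case $F=\{y_i=0\}$.

    The vector field $(y-\bar y)\phi(y)$ has divergence
    $(k+\langle\nabla\ln\phi,y-\bar y\rangle)\phi(y)$. Since $\nabla\ln\phi$ is constant,
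    this integrates to $kI$ over $\Pi$. Apply the divergence theorem on
    $\Pi\cap\{\sum_iy_i\leq M\}$ and let $M\to\infty$. The flux through the added facet
    vanishes in the limit by the decay of $\phi$, leaving
    \[
        kI=\sum_Fs_F(\bar y)\int_{\Pi\cap F}\phi,
    \]
    where $F$ ranges over the hyperplanes spanned by facets of $\Pi$. The coordinate
    hyperplanes contribute at most $\sum_i\bar y_iI_i$. There are at most $r$ others, and
    each contributes at most $I$ by \eqref{eq:onefacet}.
\end{proof}

\begin{proof}[Proof of \Cref{fact:master}]
    It suffices to treat the functions
    \begin{align}
        L(w)=\exp\Big(\sum_{l=1}^r(w_l-b_l)/\sigma\Big)\1[w\leq b],
        \qquad b\in\R^r,\ \sigma>0.
        \label{eq:special}
    \end{align}
    Indeed, for bounded $L$, the right side of the claim minus the left side equals
    $\int L\,d\zeta$ for a finite signed measure $\zeta$ on $\R^r$ that does not depend on
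    $L$. With $L$ as in \eqref{eq:special}, $\sigma^{-r}\int L\,d\zeta$ is the density at $b$
    of the convolution of $\zeta$ with the law of $r$ independent exponentials of mean
    $\sigma$. These convolutions converge weakly to $\zeta$ as $\sigma\to0$, so if they are
    all nonnegative, then $\zeta\geq0$. This gives the claim for bounded $L$, and monotone
    convergence gives it in general.

    So fix $L$ as in \eqref{eq:special}, and note that $L\leq1$. The marked and unmarked
    points form independent Poisson processes. Condition throughout on the unmarked points,
    and call their contribution to $W$ the vector $Z$. The marked points have intensity
    \[
        \theta H(du)\,\frac{e^{-y}(1-e^{-ty})}{y}\,dy
        =\theta H(du)\left(\int_1^{1+t}e^{-cy}\,dc\right)dy,
    \]
    of total mass $\theta\ln(1+t)$. Let $\nu$ be the product of $H$ with Lebesgue measure on
    $[1,1+t]$. For a list $\omega=((u_1,c_1),\ldots,(u_j,c_j))$, define
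    \[
        I(\omega):=\int_{[0,\infty)^j}e^{-\sum_ic_iy_i}\,
        L\Big(Z+\sum_iy_iv(u_i)\Big)\,dy,
    \]
    with $I(\emptyset):=L(Z)$. Let $\bar y(\omega)$ be the mean of $y$ under the normalized
    integrand, or $0$ if $I(\omega)=0$. Put $\beta_j:=(1+t)^{-\theta}\theta^j/j!$, so that
    $k\beta_k=\theta\beta_{k-1}$. Then
    \begin{align}
        \bbE[L(W);N=j]=\beta_j\int I\,d\nu^j,
        \qquad
        \bbE[TL(W);N=k]\geq k\beta_k\int\bar y_kI\,d\nu^k,
        \label{eq:poisson}
    \end{align}
    where the inequality bounds $T$ below by the marked mass and uses the symmetry of the $k$
    entries.

    If $\omega$ has length $k$ and $I(\omega)>0$, its integrand has the form $\phi\1_\Pi$ of
    \Cref{fact:facets}, and $I_i=I(\omega^{-i})$, where $\omega^{-i}$ omits entry $i$. Thus
    $(k-r)I(\omega)\leq\sum_i\bar y_i(\omega)I(\omega^{-i})$, which is also true when
    $I(\omega)=0$. Integrating, and using symmetry again,
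    \begin{align}
        (k-r)\,\bbE[L(W);N=k]
        \leq k\beta_k\int\bar y_k(\omega)I(\omega^{-k})\,d\nu^k(\omega).
        \label{eq:death}
    \end{align}

    The next step integrates out $c_k$. Freeze all other entries of $\omega$, and write
    $J(c)$ and $\bar y_k(c)$ for the values of $I(\omega)$ and $\bar y_k(\omega)$ at $c_k=c$.
    The number $I_0:=I(\omega^{-k})$ does not depend on $c$. The goal is
    \begin{align}
        I_0\int_1^{1+t}\bar y_k(c)\,dc
        \leq\gamma(t/\tau)\,I_0+\tau\int_1^{1+t}\bar y_k(c)J(c)\,dc.
        \label{eq:birth}
    \end{align}
    Either $J$ vanishes identically, in which case \eqref{eq:birth} is trivial, or $J>0$
    everywhere. In the latter case $J'=-\bar y_kJ$, so the two integrals in \eqref{eq:birth}
    are respectively $\ln(\Delta)$, where $\Delta:=J(1)/J(1+t)$, and $J(1)-J(1+t)\geq0$.
    The first claim of \Cref{fact:facets} gives $(I_0/J)'=\bar y_kI_0/J\leq1$, whence
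    \[
        \frac{I_0}{J(1+t)}-\frac{I_0}{J(1)}\leq t.
    \]
    Multiplying by $J(1)-J(1+t)$ yields
    $I_0(\Delta-2+\Delta^{-1})\leq t\,(J(1)-J(1+t))$. Bounding the logarithm by its tangent
    at $t/\tau$,
    \[
        I_0\ln(\Delta)
        \leq I_0\left(\ln(t/\tau)-1+\frac{\tau\Delta}{t}\right)
        \leq\gamma(t/\tau)\,I_0+\tau\big(J(1)-J(1+t)\big),
    \]
    which is \eqref{eq:birth}.

    Finally, integrate \eqref{eq:birth} over $u_k$ and $\omega^{-k}$. Since $H$ has mass one,
    the right side of \eqref{eq:death} is at most
    \[
        \theta\gamma(t/\tau)\,\beta_{k-1}\int I\,d\nu^{k-1}
        +\tau\,k\beta_k\int\bar y_kI\,d\nu^k.
    \]
    Now apply \eqref{eq:poisson} and average over the unmarked points.
\end{proof}

\begin{proof}[Proof of \Cref{fact:general}]
    Let $a$ and $L$ define the posterior, and take $\delta\in(0,1)$. Use \Cref{fact:master}
    with $r=d+1$ and $v=(1,a)$, so that $W=(T,\int a\,dG)$, and with the function
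    \[
        L_\delta(W):=L\Big(\frac1T\int a\,dG\Big)\1[1-\delta\leq T\leq1].
    \]
    Reweight the law of the marked process by $L_\delta(W)$ and normalize. By
    \Cref{fact:standard}(a), the normalized configuration is still independent of $T$, its
    law does not depend on $\delta$, and $P:=G/T$ follows the given posterior.

    The marks can be generated by making $\Poi(tT)$ draws from the points of $\Xi$, with
    probabilities $y/T$, and marking the points drawn. As $\delta\to0$, $N$ therefore
    converges in distribution to the number $N^*$ of points seen in $\Poi(t)$ draws. The
    locations of those draws are a sample from $P$, so $D_t\leq N^*$. With
    $p_k:=\Pr[N^*=k]$, the limit of \Cref{fact:master} reads
    \begin{align}
        (k-r)p_k\leq\tau p_k+\theta\gamma(t/\tau)p_{k-1}
        \qquad(k>r).
        \label{eq:ratio}
    \end{align}

    For (a), choose $\tau=1$, and note that $\gamma(t)\leq\ln(t)$ when $t\geq2$. By
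    \eqref{eq:ratio}, the probabilities $q_j:=\Pr[(N^*-r-1)_+=j]$ satisfy
    $jq_j\leq\theta\ln(t)q_{j-1}$ for all $j\geq1$. Hence
    $q_j/\Pr[\Poi(\theta\ln(t))=j]$ is nonincreasing in $j$, which implies stochastic
    domination.

    For (b), summing \eqref{eq:ratio} over $k>r$ gives
    $\bbE(N^*-r)_+\leq\tau+\theta\gamma(t/\tau)$. At $\tau=t/(2+t/\theta)$ the right side is
    $\theta\ln(2+t/\theta)$.

    For (c), fix $P$ with $\rem_k(P)\geq\epsilon$, and draw from it at the times of a unit
    rate Poisson process. While at most $k$ values have been seen, new ones arrive at rate at
    least $\epsilon$. The time needed to see $k+1$ values is thus stochastically dominated by
    $\GammaD(k+1)/\epsilon$. A gamma variable has median at most its mean, so
    $\Pr[D_t>k\mid P]\geq1/2$ at $t=(k+1)/\epsilon$. This proves the first inequality, and
    the second follows from (a).
\end{proof}

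\begin{proof}[Proof of \Cref{fact:simple}]
    Set $k:=d+\lfloor6c_0\ln(n)\rfloor$ and $\epsilon:=n^{-c_0}$. Only the case $k<n$ needs
    proof, and then $n\geq17$, since $6\ln(n)\geq n$ for $2\leq n\leq16$. If more than $k$
    coordinates are at least $\epsilon$, then $\rem_k\geq\epsilon$. In
    \Cref{fact:general}(c) with $\theta=1$, the Poisson variable $Y$ has mean at most
    $2c_0\ln(n)$, so $\bbE(3^Y)\leq n^{4c_0}$. Since $k-d-1\geq6c_0\ln(n)-2$, Markov's
    inequality gives
    \[
        \Pr[\rem_k\geq\epsilon]
        \leq18\,n^{(4-6\ln(3))c_0}
        \leq18\,n^{-5c_0/2}
        \leq n^{-c_0}.
        \qedhere
    \]
\end{proof}

\begin{proof}[Proof of \Cref{fact:tight}]
    The upper bound is \Cref{fact:general}(b). For the lower bound, let $t$ be large, set
    $s:=t^{-1/2}$, choose disjoint intervals $B_1,\ldots,B_d$ of length $s$, and condition on
    $s\leq P(B_l)\leq2s$ for every $l$. This is a rank $d$ posterior, under which each $B_l$
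    is sampled with probability at least $1-e^{-\sqrt t}$. The normalized restriction of $P$
    to the rest of $[0,1]$ is independent of the masses $P(B_l)$, and is a Dirichlet process
    of concentration $\theta':=(1-ds)\theta$. Given these masses, it receives a Poisson
    number $M$ of draws, with mean at least $(1-2ds)t$. By \eqref{eq:priormean} and
    Chebyshev's inequality,
    \[
        \bbE(D_t)\geq d(1-e^{-\sqrt t})+\theta'\,\bbE\ln(1+M/\theta')
        \geq d+\theta\ln(t/\theta)-o(1).
    \]
    For one large $t$, the same posterior has $\Pr[D_t\geq d+1]\geq1/2$ for every $\theta$,
    whereas $\theta\ln(2+t/\theta)\to0$ as $\theta\to0$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of \Cref{fact:mixture}]
    Each $\int f_j\,dH$ is positive, since some weight \eqref{eq:partition} is positive. Each
    is then finite, since the partition into singletons has finite weight. Let $v$ list $r$
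    of the $f_j$ that form a basis of their span. Then $\prod_j\int f_j\,dG$ is a nonnegative
    function $L(W)$ of $W=\int v\,dG$. Let $Q$ be the law of the marked process after
    reweighting by $L(W)$ and normalizing.

    Expand $L(W)$ as a sum over $m$-tuples of points of $\Xi$, and group the tuples by the
    partition $\pi$ that records which entries coincide. By \Cref{fact:standard}(b), for
    measurable $F\geq0$,
    \[
        \bbE\big(F(\Xi)L(W)\big)
        =\sum_\pi\int\bbE F\big(\Xi\cup\{(u_B,y_B)\}_{B\in\pi}\big)
        \prod_{B\in\pi}\Big(\theta\,y_B^{|B|-1}e^{-y_B}\prod_{j\in B}f_j(u_B)\,
        H(du_B)\,dy_B\Big).
    \]
    For $F=1$, the term indexed by $\pi$ is \eqref{eq:partition}. So under $Q$, the process
    is obtained by drawing $\pi$ from the posterior, creating one point of mass
    $\GammaD(|B|)$ for each block $B$, and adding an independent copy of the original
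    process. The point of block $B$ is marked with probability
    $1-(1+t)^{-|B|}\geq t/(1+t)$. Consequently
    \[
        \bbE_Q(T)=m+\theta,
        \qquad
        \bbE_Q(N)\geq\frac{t}{1+t}\,\bbE(K)+\theta\ln(1+t).
    \]
    On the other hand, summing \Cref{fact:master} over $k>r$ with $\tau=\theta/(m+\theta)$,
    \[
        \bbE_Q(N)-r
        \leq\tau(m+\theta)+\theta\gamma(t/\tau)
        =\theta\ln(t)+\lambda+\frac{2\theta\tau}{t}.
    \]
    Combining the two displays and letting $t\to\infty$ proves $\bbE(K)\leq r+\lambda$.

    Now let $\Phi(s)$ be the sum of the weights \eqref{eq:partition} with $s\theta$ in place
    of $\theta$. Then $\bbE(z^K)=\Phi(z)/\Phi(1)$, and $s\Phi'(s)/\Phi(s)$ is the posterior
    mean of $K$ at concentration $s\theta$. The bound just proved, applied at each
    concentration, gives
    \[
        \ln\bbE(z^K)
        \leq\int_1^z\left(\frac rs+\theta\ln\Big(1+\frac m{s\theta}\Big)\right)ds
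        \leq r\ln(z)+(z-1)\lambda.
        \qedhere
    \]
\end{proof}

\begin{proof}[Proof of \Cref{fact:gaussian}]
    Let $u_j$ be the latent parameter of the cluster containing $j$. For a radius $R'$ to be
    chosen, let $\mathcal E$ be the event that $\|u_j\|\leq R'$ for all $j$. Given
    $\mathcal E$, the partition follows \eqref{eq:partition} with the functions
    $f_j(u)\1[\|u\|\leq R']$. Set $\rho:=RR'$, and suppose the integer $\ell\geq1$ satisfies
    \begin{align}
        e^\rho(e\rho/\ell)^\ell\leq m^{-3}.
        \label{eq:degree}
    \end{align}
    By Taylor's theorem, $|e^{-s}\sum_{i<\ell}s^i/i!-1|\leq e^\rho\rho^\ell/\ell!\leq m^{-3}$
    for $|s|\leq\rho$. Hence the functions
    \[
        \tilde f_j(u):=\1[\|u\|\leq R']\,e^{-(\|x_j\|^2+\|u\|^2)/2}
        \sum_{i<\ell}\frac{\langle x_j,u\rangle^i}{i!}
    \]
    are nonnegative and match the truncated $f_j$ up to factors $1\pm m^{-3}$. They span at
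    most $\ell^p$ dimensions. Given $\mathcal E$, the probability of each partition is at
    most its posterior probability under the $\tilde f_j$, multiplied by
    \[
        \left(\frac{1+m^{-3}}{1-m^{-3}}\right)^m\leq e^{16/(7m^2)}\leq1+\frac4{m^2}.
    \]
    Since $K\leq m$ and $m\geq2$, \Cref{fact:mixture} now gives
    \begin{align}
        \bbE(K\mid\mathcal E)\leq\ell^p+\lambda+2,
        \qquad
        \bbE(z^K\mid\mathcal E)\leq2z^{\ell^p}e^{(z-1)\lambda}.
        \label{eq:approx}
    \end{align}

    For (a), choose $R':=R+\sqrt{4R^2+2\ln(4m^4)}$. Given the other latent parameters, $u_j$
    has law proportional to $f_j\cdot(\theta H+\sum_{i\neq j}\delta_{u_i})$, by the urn
    scheme of \citet{blackwell_macqueen}. Since $f_j\geq e^{-2R^2}$ on the ball of radius
    $R$,
    \[
        \Pr[\|u_j\|>R']
        \leq\frac{(\theta+m)e^{-(R'-R)^2/2}}{(\theta/2)e^{-2R^2}}
        =\frac{1+m/\theta}{2m^4}
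        \leq\frac1{m^2}.
    \]
    Thus $\Pr(\lnot\mathcal E)\leq1/m$, and $\bbE(K)\leq\bbE(K\mid\mathcal E)+1$. The choice
    $\ell=\lceil e^2\rho+3\ln(m)\rceil=O(R^2+\ln(m))$ satisfies \eqref{eq:degree}, and
    \eqref{eq:approx} finishes this part.

    For (b), fix $R'$ so that $[-R',R']$ contains the support of $H$. Then $\mathcal E$ holds
    almost surely and $\rho=o(\ln(m))$, so $\ell=\lceil\eta\ln(m)/2\rceil$ satisfies
    \eqref{eq:degree} for large $m$. By \eqref{eq:approx} and Markov's inequality,
    \[
        \Pr[K>(\theta+\eta)\ln(m)]\leq m^{(z-1)\theta-(\theta+\eta/2)\ln(z)+o(1)},
    \]
    which tends to zero for any fixed $z>1$ close enough to $1$.
\end{proof}

The last proof does not use \Cref{fact:master}. It moves to a vertex in a single step, by
means of the linear program familiar from reweighted $\ell_1$ minimization
\citep{candes_wakin_boyd}.

\begin{proof}[Proof of \Cref{fact:heavy}]
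    The bound is trivial if $j\leq C_\kappa nq$ or $j>n$, so assume $C_\kappa nq<j\leq n$; in
    particular $\kappa q\leq1/2$. Integrability of $h$ forces $\kappa>1$, and the tail
    condition gives $q\geq2\epsilon h(\epsilon)/(\kappa-1)$. The function
    $w(y):=h(\max\{|y|,\epsilon\})$ therefore satisfies $w\leq h$ away from $0$, and
    \[
        q':=\int w=q+2\epsilon h(\epsilon)\leq\kappa q\leq1/2.
    \]
    Generate the prior independently across coordinates, as follows. Draw
    $S_i\in[-\epsilon,\epsilon]$ with density $(h-w)/(1-q')$. With probability $q'$, mark $i$
    and draw $X_i$ with density $w/q'$; otherwise set $X_i=S_i$. Almost surely, every $i$
    with $|X_i|\geq\epsilon$ is marked. Given $S$, the unnormalized posterior weight of the
    marked set being $M$ is $(1-q')^{n-|M|}\Psi(M)$, where
    \[
        \Psi(M):=\int_{\R^M}L(Ay)\prod_{i\in M}w(y_i)\,dy_i,
        \qquad y_i:=S_i\textup{ for }i\notin M.
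    \]

    Fix $M$. Call $B\subseteq M$ a basis if the columns of $A$ indexed by $B$ are a basis for
    the span of those indexed by $M$; then $|B|\leq d$. For each $y$ as above, there is a
    unique $y^B$ that equals $S$ outside $B$ and satisfies $Ay^B=Ay$. Put
    $s_i:=\max\{|y_i|,\epsilon\}$, and minimize $\sum_{i\in M}|y_i'-S_i|/s_i$ over the
    vectors $y'$ that equal $S$ outside $M$ and satisfy $Ay'=Ay$. The choice $y'=y$ shows
    that the minimum is at most $2|M|$. As with any weighted $\ell_1$ problem, the minimum is
    attained at a basic solution, meaning at some $y^B$. For this $B$ and $i\in B$, set
    $x_i:=|y^B_i-S_i|/s_i$. Then $\max\{|y^B_i|,\epsilon\}\leq(1+x_i)s_i$, so
    $w(y^B_i)\geq(1+x_i)^{-\kappa}h(s_i)\geq e^{-\kappa x_i}w(y_i)$. It follows that, for
    every $y$,
    \[
        \prod_{i\in M}w(y_i)
        \leq e^{2\kappa|M|}\sum_{\textup{bases }B}\ \prod_{i\in B}w(y^B_i)
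        \prod_{i\in M\setminus B}w(y_i).
    \]
    For each $B$, replacing $(y_i)_{i\in B}$ by $(y^B_i)_{i\in B}$ is a shear of $\R^M$, and
    $L(Ay)=L(Ay^B)$. Multiplying by $L(Ay)$ and integrating thus gives
    \[
        \Psi(M)\leq e^{2\kappa|M|}\sum_{B\subseteq M,\ |B|\leq d}(q')^{|M|-|B|}\Psi(B).
    \]

    Let $p_k$ be the posterior probability of exactly $k$ marks, and set
    $\mu:=2\kappa nq\geq nq'/(1-q')$. A set of size $l$ lies in at most $n^{k-l}/(k-l)!$ sets
    of size $k$. Multiply the last display by $(1-q')^{n-k}$, sum over $|M|=k$, and average
    over $S$. For $k=d+i$ with $i\geq j>\mu$, this yields
    \[
        p_{d+i}
        \leq e^{2\kappa(d+i)}\sum_{l\leq d}p_l\,\frac{\mu^{d+i-l}}{(d+i-l)!}
        \leq e^{2\kappa d}\,\frac{(e^{2\kappa}\mu)^i}{i!}.
    \]
    Since $j>C_\kappa nq=e^{2\kappa+1}\mu$, these bounds decrease by a factor of at least $e$
    at each step. Their sum over $i\geq j$ is at most twice the first, and $j!\geq(j/e)^j$
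    completes the proof.
\end{proof}

\end{document}
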